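# Retaliation That Survives Forgiveness: Renegotiation in Quadratic Revision Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a revision game, players adjust their actions at random times before a deadline. Grim trigger and limited retaliation strategies sustain cooperation with punishments that hurt both players, so after a deviation both would rather forgive at once. We ask how much cooperation remains when they are free to do so.

We study Pareto perfect equilibria, in pure strategies with public lotteries, of symmetric two-player quadratic games with a monotone externality and best replies of slope $\gamma\in(-1,1)$. Cooperation is always possible, but its value depends on the sign of $\gamma$. If $\gamma\le0$, the surplus of the optimal grim trigger can be matched at every horizon. If $\gamma>0$, the share of that surplus that survives has upper limit at most $(1-\sqrt\gamma)^2/(1+\gamma)$ at the deadline. For symmetric families of equilibria, its lower limit is at most $\frac12\big(\frac{1-\gamma}{1+\gamma}\big)^2$.

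In a one-parameter extension of the continuous Prisoner's Dilemma, we attain at least two thirds of the last bound, and all of it asymptotically as $\gamma\downarrow0$. In that extension, the best lower limit over symmetric families therefore jumps from at least $1$ at $\gamma=0$ to $1/2$ at $\gamma=0^+$.

## 1 Introduction

### 1.1 Background and Related Works

Kamada and Kandori [1] showed that players can cooperate in a game that is played only once, provided they prepare their actions at Poisson times before a deadline. Their equilibrium follows a plan that decays to the Nash action, and it answers any deviation with permanent Nash play. Mikami [2] recently corrected and generalized the condition for such a plan to exist. Calcagno, Kamada, Lovo and Sugaya [3] study equilibrium selection under asynchronous revisions.

Hao, Shi, Su and An [4] introduced limited retaliation (LR). After a deviation at time $-t$, Nash play lasts for time $kt$, and then the plan resumes. They fix $k$ in advance and explicitly leave aside the problem of securing the retaliation itself. A single player has no reason to abandon Nash play during a retaliation. The two players together do, since both gain by shortening it. Once forgiveness is an option, what stops the players from always forgiving?

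In repeated games, this is the problem of renegotiation. Farrell and Maskin [5] and van Damme [6] sustain cooperation in infinitely repeated games with punishments that reward the victim. For a finite horizon, the usual solution is Pareto perfection, studied by Bernheim and Ray [7] and Benoît and Krishna [8]. One works backward from the last period and discards dominated continuations at each step.

These results do not settle the question for revision games. There is no last revision from which to start, and the incentive constraints remain tight near the deadline however long the game is. We know of no earlier study of renegotiation in this model.

We borrow self-generation from Abreu, Pearce and Stacchetti [9], projective contraction from Birkhoff [10], and the idea of bounded distortion from the theory of expanding maps. That Cournot competition admits punishments harsher than Nash play is due to Abreu [11]. Here the punishments must also be efficient.

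### 1.2 Intuition and Contribution

Under renegotiation, the worst available punishment is the victim's favorite agreement. Its severity depends on how the victim acts in that agreement.

With strategic substitutes, she acts aggressively, because this makes concessions cheaper for the offender. With strategic complements, she makes his concessions cheaper by conceding herself. This benefits him and weakens the punishment.

Let $V(t)$ be the best average surplus over Nash play that a renegotiation-proof family of equilibria offers with time $t$ left. Let $V_g(t)$ be the surplus of the optimal grim trigger, which bounds that of every cooperative LR equilibrium. Put $\eta=(1-\gamma)/(1+\gamma)$. For the quadratic games and the solution concept of Section 2, we prove the following.

1. If $\gamma\le0$, some family has $V\ge V_g$ at every horizon. In the Cournot game it has $\liminf_{t\to0}V/V_g\ge5/2$ (Theorem 1).
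2. If $\gamma>0$, every family has $\limsup_{t\to0}V/V_g\le(1-\sqrt\gamma)^2/(1+\gamma)$. Every symmetric family has $\liminf_{t\to0}V/V_g\le\eta^2/2$ (Theorems 2 and 3).
3. If $\gamma>0$, some family still keeps a fixed positive share of $V_g$ at every horizon (Theorem 4).
4. For payoffs $2a_j-(a_i-\gamma a_j)^2$ with $\gamma>0$, some symmetric family has a limiting share of at least $\eta^2/3$, and this share tends to $1/2$ as $\gamma\downarrow0$. If $\gamma\ge1/2$ and the unconstrained efficient action is feasible, the best share is of order $(1-\gamma)^2$ at every horizon (Theorems 2 and 5).

The factor $1/2$ has a simple source. A threat of size $u$ enforces a concession of size $\sqrt u$. Nash reversion withdraws the whole concession, so its strength is governed by the chord slope $1/\sqrt u$. Under complementarity, efficient punishments grow out of small shifts along the Pareto frontier. These are governed by the tangent slope $1/(2\sqrt u)$.

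## 2 Revision Game Model

### 2.1 Game Setting

Two players choose actions in a compact interval $A$. Their payoffs are

$$\pi_i(a)=\phi(a_j)-z_i^2,\qquad z_i=a_i-\gamma a_j,\qquad \phi(x)=2x+\delta x^2. \tag{1}$$

Throughout, we assume that $|\gamma|<1$, $0\in A$, $\max A>0$, $\gamma A\subseteq A$, and that $\phi$ is strictly increasing on $A$.

The best reply to $a_j$ is $\gamma a_j$, and the deviation gain is $z_i^2$. The unique Nash equilibrium is $a=0$, with payoff zero. We will use

$$a_i=\frac{z_i+\gamma z_j}{1-\gamma^2},\qquad a_1+a_2=\frac{z_1+z_2}{1-\gamma},\qquad a_1-a_2=\frac{z_1-z_2}{1+\gamma}. \tag{2}$$

Form (1) is obtained from a quadratic payoff by completing the square and changing units. It covers both games studied in [4], as Section 7 shows.

Actions are chosen at time $-T$, which we count as a revision. They are then revised simultaneously at the arrivals of a Poisson process, whose rate we normalize to $1$. Actions are observed, and the profile in force at time $0$ determines the payoffs. Strategies are pure, with public lotteries available before and after each move. Constants in $O(\cdot)$ depend only on the stage game.

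### 2.2 The Grim Trigger Benchmark

Write $L(x)=\pi_i(x,x)$ and

$$f(u)=\max\{L(x):x\in A,\ (1-\gamma)^2x^2\le u\}.$$

The function $f$ is continuous and nondecreasing. Near $0$ it is strictly increasing, with $f(u)=2\sqrt u/(1-\gamma)+O(u)$.

A plan that yields stage payoff $y(s)$ at time $-s$ is worth

$$\mathcal E[y](t)=e^{-t}y(t)+\int_0^te^{-s}y(s)\,ds.$$

If $y\ge0$ is nondecreasing, then $e^{-t}y(t)\le\mathcal E[y](t)\le y(t)$.

The optimal grim trigger plan yields stage payoff $f(g(t))$, where $g$ is defined by $\int_0^{g(t)}du/(u+f(u))=t$; see [1] and [2, Theorem 1]. Its value is

$$V_g=\mathcal E[f\circ g],\qquad V_g(t)\sim\frac{2t}{(1-\gamma)^2}\quad(t\to0). \tag{3}$$

An equilibrium LR plan $x$ with $L\circ x\ge0$ also satisfies the grim trigger constraint, so it pays at most $V_g$.

### 2.3 Equilibrium Concept

Multiply all payoffs evaluated at time $-t$ by $e^t$. Suppose that $a$ is chosen at $-t$, and that the scaled continuation payoff is $v(s)$ if the next revision comes at $-s$. The expected payoff is

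$$e^{-t}\pi(a)+\int_0^te^{-(t-s)}e^{-s}v(s)\,ds.$$

The scaled payoff is therefore $\pi(a)+w$, where $w=\int_0^tv(s)\,ds$ is the *promise*.

For a compact convex set $W\subset\mathbb R^2$ of promises, let $m_i(W)=\min_Ww_i$. A pair $(a,w)\in A^2\times W$ is *enforceable* if $z_i^2\le w_i-m_i$ for both players. The payoffs on which the players can agree form the set

$$B(W)=\operatorname{conv}\{\pi(a)+w:(a,w)\text{ enforceable}\}. \tag{4}$$

**Definition 1 (RP family).** Let $R(t)\subset\mathbb R^2$, $0\le t\le T$, be nonempty compact sets with a bounded Borel graph. Let $W(t)=\int_0^tR(s)\,ds$ be the set of integrals of measurable selections. The family is *renegotiation-proof* (RP) if, for every $t$:

- **(R1)** $R(t)\subseteq B(W(t))$.
- **(R2)** No point of $B(W(t))$ is strictly better for both players than a point of $R(t)$.
- **(R3)** Every point of $B(W(t))$ is weakly dominated by a point of $R(t)$.

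The family is *symmetric* if each $R(t)$ is invariant under exchanging the players. Its *value* is $V(t)=e^{-t}\max_{R(t)}(v_1+v_2)/2$.

This is the recursion of Pareto perfection in continuous time. It leaves the family free to keep or discard points that are only weakly efficient. By Aumann's theorem [12], $W(t)$ is compact and convex, and its support function is the integral of those of the sets $R(s)$.

The family $R\equiv\{0\}$ is always RP. In contrast, consider an LR or grim trigger plan with $L\circ x\ge0$ and $L(x(s))>0$ for some $s\in(0,T)$. At time $-s$, both players strictly prefer its cooperative continuation to a retaliating one. Its continuation payoffs therefore lie in no RP family.

## 3 Renegotiation-Proof Retaliation

### 3.1 From Families to Strategies

**Lemma 1.** If $R$ is RP and $v\in R(T)$, then $e^{-T}v$ is the payoff of a subgame perfect equilibrium whose scaled continuation payoff at every revision time $-t$ lies in $R(t)$.

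*Proof.* Given a target in $R(t)$, use (R1) to draw one of at most three enforceable pairs $(a,w)$ whose mean payoff is the target. Prescribe $a$. If player $i$ alone deviates, replace $w$ by a point of $W(t)$ with $i$th coordinate $m_i$. Write the resulting promise as the integral of a selection of $R$. This selection gives the target at the next revision.

These choices can be made measurably. A promise is the mean of a lottery over at most three extreme points of $W(t)$. Each extreme point is the lexicographic maximum in some orthonormal frame, so it is the integral of the corresponding maxima of $R(s)$. A decomposition is thus described by finitely many real numbers subject to Borel conditions. The Jankov–von Neumann theorem gives a universally measurable choice.

Actual scaled payoffs and targets are bounded and obey the same recursion. After $n$ iterations their difference is at most a constant times $T^n/n!$, so they coincide.

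Enforceability rules out profitable one-shot deviations, and hence deviations confined to the next $n$ revisions. Payoffs are bounded, and the probability of more than $n$ revisions tends to zero. So no deviation is profitable. ∎

### 3.2 Measuring the Threat

A *direction* is a nonzero vector $p\ge0$. The *frontier* $\partial W$ of a compact convex set consists of the points that maximize some direction. These are its weakly efficient points. Define

$$U(W)=\{u\ge0:u\le w-m(W)\text{ for some }w\in W\},$$

$$D_i(W)=\max_{U(W)}u_i,\qquad \omega(W)=\max_{U(W)}\frac{u_1+u_2}2.$$

These quantities, and $m$, are additive under Minkowski sums. For symmetric $W$ we write $D=D_1=D_2$. In that case $m+(\omega,\omega)\in W$ and $D/2\le\omega\le D$. Along a family we write $\omega(t)$ for $\omega(W(t))$, and similarly for the other quantities.

Call $W$ *cornered* if it contains $m+(0,D_2)$ and $m+(D_1,0)$. Thus a point that is best for one player is worst for the other. In terms of the support function $h$, the first requirement reads $h(-1,1)=h(-1,0)+h(0,1)$. Hence the property is preserved by sums, integrals and limits.

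If a compact set has no two points that are strictly ranked in both coordinates, its convex hull is cornered. Indeed, take a minimizer of $v_1$ and a maximizer of $v_2$. One of them must have both properties. In particular, $W(t)$ is cornered for every RP family.

An enforceable pair is *optimal for $p$* if it maximizes $p\cdot(\pi(a)+w)$. The maximizers of $p$ in $B(W)$ are the averages of the payoffs of such pairs. An optimal pair has $w\in\partial W$, since raising a promise preserves enforceability. A cornered set has the same frontier as $m+U(W)$. Therefore:

**(F)** If $W$ is cornered, then $\partial B(W)$ depends only on $m(W)$ and $U(W)$.

**Lemma 2.** For an RP family, let $\ell(t)$ be the largest average stage payoff of a profile enforceable from $W(t)$. Then

$$V\le\mathcal E[\ell]\le\ell\le\frac{2\sqrt\omega}{1-\gamma}+O(\omega), \tag{5}$$

and the error term can be omitted if $\delta=0$. If the family is symmetric, then

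$$V\ge\mathcal E[f\circ\omega],\qquad \frac{V(t)}{V_g(t)}=(1+o(1))\frac{(1-\gamma)\sqrt{\omega(t)}}{t}\quad(t\to0). \tag{6}$$

*Proof.* By additivity, $U(t)$ grows with $t$, so $\ell$ and $\omega$ are nondecreasing. The largest average promise is $\bar w(t)=\int_0^te^sV(s)\,ds$.

By (R1), $e^tV\le\ell+\bar w$, which integrates to $V\le\mathcal E[\ell]$. Enforceable profiles satisfy $z_1^2+z_2^2\le2\omega$, so (1) and (2) give the last bound in (5).

In the symmetric case, the promise $(\bar w,\bar w)=m+(\omega,\omega)$ enforces stage payoff $f(\omega)$. By (R3), $e^tV\ge f(\omega)+\bar w$, which integrates to the first part of (6). The second part follows from the first, (3) and (5). ∎

### 3.3 Constructing Families

Put $P(W)=\operatorname{conv}\partial B(W)$. This set is cornered, and it has the same maximizers as $B(W)$ in every direction. We build RP families with the scheme

$$W^N_{n+1}=W^N_n+\tfrac1NP(W^N_n). \tag{7}$$

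Let $W^N(t)$ be the linear interpolation with $W^N(t_0+n/N)=W^N_n$.

**Lemma 3.** Let $R$ be a symmetric RP family on $[0,t_0]$, where $t_0=0$ is allowed. Let $W_0^N$ be symmetric cornered sets converging to $W(t_0)$. Then $R$ extends to a symmetric RP family on $[0,T]$ such that, along a subsequence, $U(W^N(t))\to U(t)$ uniformly on $[t_0,T]$.

*Proof.* First, $B$ is continuous in the Hausdorff metric. Limits of enforceable pairs are enforceable. Conversely, let $(a,w)$ be enforceable from $W$, let $W_n\to W$, and choose $w_n\in W_n$ tending to $w$. For each $s\in(0,1)$, the pair $(sa,w_n)$ is enforceable from $W_n$ for large $n$.

Since $P(W)\subseteq W+\operatorname{conv}\pi(A^2)$, the paths $W^N$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to a path $X(t)$ of symmetric cornered sets. For every direction $p$,

$$h_{X(t)}(p)=h_{W(t_0)}(p)+\int_{t_0}^th_{B(X(s))}(p)\,ds.$$

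Let $c^N(s)$ be the upper left corner of the set $P(W_n^N)$ used at time $s$. Pass to a subsequence along which $c^N$ converges weakly in $L^2$, to $c$ say. The distance from $c^N(s)$ to the top face of $B(X(s))$ tends to zero. This face is convex, so by Mazur's lemma it contains $c(s)$ for almost every $s$. Modify $c$ on a null set so that it is Borel and this holds everywhere. Also,

$$m_1(X(t))=m_1(t_0)+\int_{t_0}^tc_1(s)\,ds.$$

For $s>t_0$ define

$$R(s)=\{v\in\partial B(X(s)):v_1\ge c_1(s),\ v_2\ge c_1(s)\}.$$

This set contains $c(s)$ and every strictly efficient point of $B(X(s))$. Hence $W(t)=\int_0^tR$ and $X(t)$ have the same $m$ and the same $U$. Both are cornered, so (F) gives $\partial B(W(t))=\partial B(X(t))$. Conditions (R1)–(R3) follow. ∎

To start at $t_0=0$, we use $W_0^N=N^{-2}Q$, where $Q=\{u\ge0:u_1^2+u_2^2\le1\}$. The difficulty is to keep the limit from being trivial. We will use the following fact, which holds by induction with $\epsilon=\min(1/2,c/3)$:

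$$y_0\ge\frac1{4N^2},\quad y_{n+1}\ge y_n+\frac{c\sqrt{y_n}}N\quad\Longrightarrow\quad y_n\ge\Big(\frac{\epsilon(n+1)}N\Big)^2. \tag{8}$$

## 4 Strategic Substitutes and Independent Actions

When $\gamma\le0$, the victim has a favorite agreement that punishes at least as well as Nash play.

**Lemma 4.** Let $\gamma\le0$, let $W$ be symmetric and cornered, and put $\omega=\omega(W)$. Then $\omega(P(W))\ge\omega+f(\omega)$. Moreover, as $\omega\to0$,

$$\omega(P(W))\ge\frac{1+\gamma^2}{1+\gamma}\cdot\frac{2\sqrt\omega}{1-\gamma}-O(\omega).$$

*Proof.* Take a pair $(a,w)$ that maximizes player 2's payoff. Comparing it with the pair $(0,\,m+(0,D))$ gives $\phi(a_1)\ge0$, so $a_1\ge0$.

Suppose that $z_2>0$. Replacing $a_2$ by $\gamma a_1$ sets $z_2$ to zero. It changes $z_1=(1-\gamma^2)a_1-\gamma z_2$ to $(1-\gamma^2)a_1$, which is nonnegative and no larger. The new pair is enforceable and better for player 2, a contradiction. Hence $a_2\le\gamma a_1\le0$.

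Now move $w$ along the segment toward $m+(0,D)$ until $w_1-m_1=z_1^2$. This does not lower $w_2$, so the pair remains enforceable and optimal. It gives player 1 the payoff $m_1+\phi(a_2)$. Thus $m_1(P(W))\le m_1+\phi(\gamma a_1)$.

The largest average payoff in $P(W)$ is at least $m_1+\omega+f(\omega)$. Subtracting,

$$\omega(P(W))\ge\omega+f(\omega)-\phi(\gamma a_1)\ge\omega+f(\omega).$$

This proves the first claim, and also the second when $\gamma=0$.

If $\gamma<0$, then $0$ is interior to $A$. For small $\omega$, the profile with $z=(\sqrt\omega,-\sqrt\omega)$ is therefore feasible and enforceable. Its first action is $\sqrt\omega/(1+\gamma)$. Every enforceable pair gives player 2 the payoff $m_2+2a_1+O(\omega)$. So the optimal pair has $a_1\ge\sqrt\omega/(1+\gamma)-O(\omega)$. Substitute this in the last display, and use

$$\frac1{1-\gamma}-\frac\gamma{1+\gamma}=\frac{1+\gamma^2}{1-\gamma^2}.\qquad∎$$

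**Theorem 1.** Let $\gamma\le0$. For every $T$ there is a symmetric RP family with $V\ge V_g$ on $[0,T]$ and

$$\liminf_{t\to0}\frac{V(t)}{V_g(t)}\ge\frac{1+\gamma^2}{1+\gamma}.$$

If $\gamma<0$, then $V>V_g$ on $(0,T]$.

*Proof.* Apply Lemma 3, starting from $N^{-2}Q$. There is $c>0$ with $u+f(u)\ge c\sqrt u$ for all $u\ge0$. Lemma 4 and (8) therefore give $\omega(t)\ge\epsilon^2t^2$.

Passing to the limit in Lemma 4 gives $\omega'\ge\omega+f(\omega)$ almost everywhere. Since $\omega(t)>0$ for $t>0$, we obtain $\int_0^{\omega(t)}du/(u+f(u))\ge t$. Hence $\omega\ge g$, and (6) gives $V\ge V_g$.

The second bound of Lemma 4 gives $\liminf_{t\to0}\sqrt{\omega(t)}/t\ge(1+\gamma^2)/(1-\gamma^2)$. By (6), this is the stated lower limit. If $\gamma<0$, it also shows that $f(\omega(t))>f(g(t))$ for small $t>0$. Then $V>V_g$ at every positive horizon. ∎

## 5 Strategic Complements

In this section and the next, $0<\gamma<1$. We write

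$$\eta=\frac{1-\gamma}{1+\gamma},\qquad \bar\rho=\frac{\eta^2}{1+\sqrt{1-\eta^2}}=\frac{(1-\sqrt\gamma)^2}{1+\gamma}.$$

### 5.1 Efficient Agreements Near the Deadline

**Lemma 5.** There is $\bar z>0$ with the following property. Suppose that $D_1(W),D_2(W)\le\bar z^2$, and that $(a,w)$ is optimal for a direction $p$. Then

$$z_i=\sqrt{w_i-m_i},\qquad \pi(a)+w=m+(\phi(a_2),\phi(a_1)).$$

If $D_1D_2=0$, the optimal pair is unique and independent of $p$. Otherwise $z_1,z_2>0$, and $w$ maximizes over $W$ the strictly positive direction $\nu=(q_1/z_1,q_2/z_2)$, where

$$q=(\gamma\tilde p_1+\tilde p_2,\ \tilde p_1+\gamma\tilde p_2),\qquad \tilde p=(p_1\phi'(a_2),\ p_2\phi'(a_1)). \tag{9}$$

If $\delta=0$ and $(1-\gamma)^{-2}\in A$, any $\bar z<\gamma/(1-\gamma^2)$ works.

*Proof.* By (2),

$$\frac{\partial\pi_i}{\partial z_j}=\frac{\phi'(a_j)}{1-\gamma^2},\qquad \frac{\partial\pi_i}{\partial z_i}=\frac{\gamma\phi'(a_j)}{1-\gamma^2}-2z_i.$$

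Choose $\bar z$ so that these derivatives are positive on $[-\bar z,\bar z]^2$ and $\bar z/(1-\gamma)\in A$. The last sentence of the lemma describes such a choice.

Raising each $z_i$ to $\sqrt{w_i-m_i}$ is then feasible, and it strictly helps both players unless it changes nothing. This proves the first claim. It follows that $w$ maximizes $p_1\phi(a_2)+p_2\phi(a_1)$, evaluated at $z=\sqrt{w-m}$. The gradient of this function in $z$ is a positive multiple of $q$, and both coordinates of $q$ are positive.

If $D_1D_2=0$, then $W$ has a greatest point, which is the only maximizer. Otherwise, suppose that $z_i=0$. Moving $w$ a fraction $s$ toward a point with larger $i$th coordinate gains order $\sqrt s$ and loses $O(s)$, a contradiction. So both $z_i$ are positive. The first-order condition on the convex set $W$ now says that $w$ maximizes $\nu$. ∎

The *tilt* of a direction $p$ is $(p_1-p_2)/(p_1+p_2)$. Under coordinatewise multiplication, tilts combine by the rule $x\oplus y=(x+y)/(1+xy)$. The map $\tilde p\mapsto q$ multiplies the tilt by $-\eta$. This contraction drives the results below.

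### 5.2 An Upper Bound for All Families

For two directions, put

$$\operatorname{sep}(p,p')=\tanh\Big(\frac14\Big|\log\frac{p_1p_2'}{p_2p_1'}\Big|\Big),$$

with value $1$ if either direction lies on an axis. For distinct tilts $\theta,\theta'$, this equals

$$\frac{|\theta-\theta'|}{1-\theta\theta'+\sqrt{(1-\theta^2)(1-\theta'^2)}}.$$

If both tilts are multiplied by $\sqrt s$, the derivative of the denominator in $s\in(0,1)$ is at most $-\theta\theta'-|\theta\theta'|\le0$, by the AM–GM inequality. Hence the linear map in (9) satisfies

$$\operatorname{sep}(q,q')\le\eta\operatorname{sep}(\tilde p,\tilde p'). \tag{10}$$

This is a planar case of Cohen and Fausti's form [13] of Birkhoff's contraction.

Let $C(W)\in[0,\infty]$ be the least constant such that

$$\|w-w'\|_1\le2C(W)\operatorname{sep}(p,p')$$

whenever $w,w'$ maximize directions $p,p'$ over $W$. If $W$ is cornered, its two corners give $2\omega\le D_1+D_2\le2C$.

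**Lemma 6.** If $D_1(W)$ and $D_2(W)$ are small enough, then $C(B(W))=O(1)$. If $W$ is also cornered and $C=C(W)$ is small enough, then

$$C(B(W))\le\frac{2\bar\rho}{1-\gamma}\sqrt C\,\big(1+O(\sqrt C)\big). \tag{11}$$

If $\delta=0$, the error term vanishes, and the only smallness needed is the hypothesis of Lemma 5.

*Proof.* It suffices to compare the payoffs $v,v'$ of optimal pairs for $p,p'$, and we may assume $z\ne z'$. Both promises are strictly efficient. After exchanging the pairs if necessary, $z_1>z_1'$ and $z_2<z_2'$. Optimality of $w,w'$ then gives $\nu_1/\nu_2\ge\nu_1'/\nu_2'$.

Put $x=\operatorname{sep}(\nu,\nu')$, $y=\operatorname{sep}(z,z')$ and $\zeta=\operatorname{sep}(q,q')$. Since $q_i=\nu_iz_i$ and the two ratios move in the same direction, $\zeta=x\oplus y$. In particular,

$$y\le\zeta,\qquad \sqrt{xy}\le\frac{\zeta}{1+\sqrt{1-\zeta^2}},$$

where the second bound follows from $\zeta\ge2\sqrt{xy}/(1+xy)$. By (9) and (10),

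$$\zeta\le\eta,\qquad \zeta\le\eta\operatorname{sep}(p,p')+O(\|z-z'\|_1).$$

Let $r_i=|z_i-z_i'|/(z_i+z_i')=\tanh(\frac12|\log(z_i/z_i')|)$. Concavity of $\tanh$ on $[0,\infty)$ gives $r_1+r_2\le2y$. Consequently,

$$\|z-z'\|_1\le4\zeta\max_i\sqrt{D_i}.$$

Also $|z_i-z_i'|^2=r_i|w_i-w_i'|$. If $C<\infty$, the Cauchy–Schwarz inequality therefore gives

$$\|z-z'\|_1\le\sqrt{2y\cdot2Cx}\le\frac{2\sqrt C\,\zeta}{1+\sqrt{1-\eta^2}}.$$

In both estimates, insert the bound on $\zeta$ and absorb the term $O(\|z-z'\|_1)$ into the left side.

Finally, $v$ and $v'$ are not strictly ranked. By Lemma 5 and (2),

$$\|v-v'\|_1=|(v_2-v_1)-(v_2'-v_1')|=\Big(\frac2{1+\gamma}+O\big(\max_i\sqrt{D_i}\big)\Big)\|z-z'\|_1.$$

The first estimate now gives $C(B(W))=O(1)$. The second gives (11), because $\eta/(1+\gamma)=\eta^2/(1-\gamma)$. All error terms come from the variation of $\phi'$, which is constant when $\delta=0$. ∎

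**Theorem 2.** Let $\gamma>0$. Every RP family, symmetric or not, satisfies

$$\limsup_{t\to0}\frac{V(t)}{V_g(t)}\le\frac{(1-\sqrt\gamma)^2}{1+\gamma}.$$

If $\delta=0$ and $(1-\gamma)^{-2}\in A$, then at every horizon $t$,

$$V(t)\le\frac{2(1-\sqrt\gamma)^2}{\gamma}\,V_g(t).$$

*Proof.* A maximizer of a direction in $W(t)$ is an integral of maximizers in $R(s)$. By (R1) and (R3), these are also maximizers in $B(W(s))$. Upper bounds on $C(B(W(s)))$ therefore integrate to upper bounds on $\bar C(t)=\sup_{s\le t}C(W(s))$.

The first part of Lemma 6 gives $\bar C(t)=O(t)$ near $0$. The second part gives

$$\bar C(t)\le(1+o(1))\frac{2\bar\rho}{1-\gamma}\int_0^t\sqrt{\bar C(s)}\,ds.$$

Solving this inequality yields

$$\sqrt{\omega(t)}\le\sqrt{\bar C(t)}\le(1+o(1))\frac{\bar\rho\,t}{1-\gamma}. \tag{12}$$

The first claim follows from (3) and (5).

Under the additional hypotheses, (12) holds without the $o(1)$ until $\max_i\sqrt{D_i}$ reaches $\gamma/(1-\gamma^2)$. Since $D_i$ is continuous and at most $2\bar C$, this cannot happen before

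$$t_1=\frac{\gamma}{\sqrt2\,(1-\sqrt\gamma)^2}.$$

Put $L^*=(1-\gamma)^{-2}$, the largest possible average stage payoff. By (5), $\ell(t)\le2\bar\rho L^*t$ for $t<t_1$. Since $2\bar\rho\le1/t_1$ and $\ell\le L^*$, we get $\ell(t)\le L^*t/t_1$ for all $t$. Hence $V(t)\le L^*(1-e^{-t})/t_1$.

In this game $f(g(t))=L^*(2s-s^2)$ with $s=\min(t,1)$, so $V_g(t)=2L^*se^{-s}$. Thus $V/V_g\le e/(2t_1)$. The claim follows because $e/\sqrt2<2$. ∎

### 5.3 The Loss of One Half

Let $W$ be symmetric and $\theta\in[0,1]$. A *$\theta$-gap* of $W$ is the value of $|w_1-w_2|$ at a maximizer of a direction with tilt $\pm\theta$.

Gaps are nondecreasing in $\theta$. For $\theta>0$, the gaps of a Minkowski sum are the sums of the gaps. If $W$ is cornered, its largest $1$-gap is $D$. The next lemma describes how gaps pass from $W$ to $B(W)$.

**Lemma 7.** There are constants $\bar D\in(0,\bar z^2]$, $c>0$ and $\eta'<1$ such that the following holds. Every symmetric $W$ with $0<D\le\bar D$ has associated positive numbers

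$$\alpha=\frac{1+O(\sqrt D)}{(1+\gamma)\sqrt\omega},\qquad \beta=\frac{1+O(\sqrt D)}{4\omega}.$$

Suppose that an optimal pair $(a,w)$ yields a $\theta$-gap $b$ of $B(W)$, with $\theta>0$. Then $d=|w_1-w_2|$ is a $\psi$-gap of $W$ for some $\psi\in[0,\eta'\theta]$ with $\psi+\beta d>0$, and

$$\frac b\theta=\frac{\alpha\eta\,d}{\psi+\beta d}\,e^{\varepsilon},\qquad|\varepsilon|\le c\theta. \tag{13}$$

Among such pairs, a strictly larger $b$ comes with a strictly larger $d$.

*Proof.* Take $p=(1-\theta,1+\theta)$. By symmetry $v_2\ge v_1$, so $z_1\ge z_2>0$. Put

$$S=z_1+z_2,\qquad r=\frac d{S^2},\qquad M(S)=2+\frac{\delta S}{1-\gamma}.$$

Then $r$ is the tilt of $z$. Let $\psi$ be the tilt of $\nu$. From (2) and Lemma 5,

$$b=\frac{M(S)\,d}{(1+\gamma)S},\qquad \psi\oplus r=\eta(\theta\oplus\xi),\qquad \xi=\frac{\delta Sr}{(1+\gamma)M(S)}, \tag{14}$$

where $\xi$ is the tilt of $(\phi'(a_1),\phi'(a_2))$. If $d>0$, comparing $w$ with its mirror image gives $\psi\ge0$. If $d=0$, then $\psi=\eta\theta>0$.

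We have $z_1^2+z_2^2\le2\omega$. We also have $z_1\ge\sqrt\omega$, since otherwise $m+(\omega,\omega)$ would dominate $w$. With $S_0=2\sqrt\omega$, this gives

$$\frac{S_0}{1+r}\le S\le S_0. \tag{15}$$

By (14), $|\xi|=O(\sqrt D)\,r$ and $\max(\psi,r)\le\eta(\theta+|\xi|)$. For small $\bar D$, it follows that $\psi,r\le\eta'\theta$, where $\eta'=(1+\eta)/2$.

Solving the middle equation of (14) gives

$$\theta=\frac{\psi+r-\eta\xi(1+\psi r)}{\eta(1+\psi r)-\xi(\psi+r)}.$$

Define

$$\alpha=\frac{M(S_0)}{(1+\gamma)S_0},\qquad \beta=\frac1{S_0^2}\Big(1-\frac{\eta\delta S_0}{(1+\gamma)M(S_0)}\Big).$$

By (15), $b=\alpha d\,e^{O(r)}$ and $r-\eta\xi(1+\psi r)=\beta d\,e^{O(r)}$. The denominator in the formula for $\theta$ is $\eta e^{O(r)}$. Since $r\le\theta$, these estimates give (13).

Finally, $z_2$ falls as $z_1$ rises along the strictly efficient promises. For small $z$, both $b=\phi(a_1)-\phi(a_2)$ and $d$ increase strictly in $z_1$ and decrease strictly in $z_2$. This proves the last claim. ∎

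From now on fix $K=2c/(1-\eta')$, so that $K\psi+2c\theta\le K\theta$ in Lemma 7.

**Theorem 3.** Let $\gamma>0$. Every symmetric RP family satisfies

$$\liminf_{t\to0}\frac1{\log(1/t)}\int_t^T\frac{V_g(s)}{V(s)}\,\frac{ds}s\ \ge\ \frac2{\eta^2},$$

where $V_g/0=\infty$. In particular, $\liminf_{t\to0}V(t)/V_g(t)\le\eta^2/2$.

*Proof.* If $D(t)=0$ for some $t>0$, then $V$ vanishes near $0$ and the claim is trivial. So assume $D(t)>0$ for all $t>0$.

Let $J(W)$ be the least constant such that every $\theta$-gap of $W$ is at most $J(W)\,\theta e^{K\theta}$. Comparing a maximizer with its mirror image shows that $J\le C$. Hence $J(t)=O(t^2)$ by (12). Also, $J(t)$ is nondecreasing and at least $e^{-K}D(t)>0$.

By (13), every $\theta$-gap $b$ of $B(W)$ with $\theta>0$ satisfies

$$b/\theta\le\alpha\eta J(W)e^{K\psi+c\theta}\le\alpha\eta J(W)e^{K\theta}.$$

Gaps add under integration, so $J(t')\le J(t)+\int_t^{t'}\eta\alpha(s)J(s)\,ds$ for small $0<t<t'$. Fix a small $t_0$. Gronwall's inequality gives

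$$\int_t^{t_0}\eta\alpha(s)\,ds\ge\log\frac{J(t_0)}{J(t)}\ge(2-o(1))\log\frac1t.$$

By Lemma 7 and (6),

$$\eta\alpha(s)=(1+o(1))\frac{\eta^2}s\frac{V_g(s)}{V(s)}\quad(s\to0).$$

Combining the last two displays proves the theorem. ∎

### 5.4 Cooperation Survives

The remaining danger is that the frontier develops a sharp corner. Both players would then favor the same agreement, and the threat would stop growing. We exclude this by a distortion estimate.

Let $\mathcal S$ be the class of symmetric cornered sets with $D>0$ such that

$$\frac d\theta\le e^{K\theta}\frac{d'}{\theta'} \tag{16}$$

for all $0<\theta'\le\theta\le1$, all $\theta$-gaps $d$ and all $\theta'$-gaps $d'$. Taking $\theta=1$ shows that $d'\ge e^{-K}D\theta'$.

The class $\mathcal S$ is closed under Minkowski sums and positive multiples. It contains $Q$, whose $\theta$-gap is $2\theta/\sqrt{2+2\theta^2}$.

**Lemma 8.** There is $c_1>0$ such that, if $W\in\mathcal S$ and $D(W)\le\bar D$, then $P(W)\in\mathcal S$ and $D(P(W))\ge c_1\sqrt{D(W)}$.

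*Proof.* In Lemma 7 we have $d\ge e^{-K}D\psi$ and $\psi+\beta d>0$. So $d>0$ and $\psi/d\le e^K/D$. At $\theta=1$, (13) and $D/2\le\omega\le D$ give

$$D(P(W))\ge\frac{\alpha\eta e^{-c}}{e^K/D+\beta}\ge c_1\sqrt D.$$

To verify (16) for $P(W)$, take gaps $b,b'$ at tilts $\theta\ge\theta'>0$. The extreme gaps at each tilt come from optimal pairs, so we may assume that $b$ and $b'$ do. If $b\le b'$, the inequality is immediate.

If $b>b'$, then $d>d'$, and hence $\psi\ge\psi'$. Property (16) for $W$ gives $\psi'/d'\le e^{K\psi}\psi/d$, and this also holds when $\psi'=0$. By (13),

$$\frac{b/\theta}{b'/\theta'}\le e^{2c\theta}\,\frac{\psi'/d'+\beta}{\psi/d+\beta}\le e^{2c\theta+K\psi}\le e^{K\theta}.\qquad∎$$

**Theorem 4.** Let $\gamma>0$. There is $c_2>0$, depending only on the stage game, such that for every $T$ some symmetric RP family has $V\ge c_2V_g$ on $[0,T]$.

*Proof.* Run (7) from $N^{-2}Q$. The widths $D_n=D(W_n^N)$ are nondecreasing. As long as $D_n\le\bar D$, Lemma 8 keeps the sets in $\mathcal S$ and gives $D_{n+1}\ge D_n+c_1\sqrt{D_n}/N$.

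By (8), the family supplied by Lemma 3 has $2\omega(t)\ge D(t)\ge\min(\epsilon^2t^2,\bar D)$. Thus $f(\omega(t))$ is at least a positive constant times $\min(t,1)$. On the other hand, $f(g(t))=O(\min(t,1))$. Now apply (6). ∎

## 6 Sharpness of the Bounds

For $\delta=0$, we construct a family whose frontier keeps the same shape near the deadline.

**Theorem 5.** Let $\delta=0$ and $\gamma>0$. For every $T$ there is a symmetric RP family such that

$$\lim_{t\to0}\frac{V(t)}{V_g(t)}=\mu\,\frac{\eta^2}2,\qquad \frac23\le\mu\le1,$$

and $\mu\to1$ as $\gamma\downarrow0$. If $\gamma\ge1/2$ and $(1-\gamma)^{-2}\in A$, the family can also be chosen with $V\ge(\eta^2/3)V_g$ on $[0,T]$.

*Proof.* When $\delta=0$, the objective in Lemma 5 is a positive combination of $\sqrt{w_1-m_1}$ and $\sqrt{w_2-m_2}$. It is strictly concave, so each direction has a unique optimal pair. Also, $U(P(s^2W))=sU(P(W))$ whenever both sets satisfy the hypothesis of Lemma 5.

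*Step 1: a fixed shape.* Let $\mathcal S_1$ consist of the sets $W\in\mathcal S$ with $W=U(W)$ and $D=\bar D$. It is nonempty, bounded, and convex under Minkowski combinations.

It is also closed. Along a convergent sequence, the gaps converge at every tilt in $(0,1)$ where the limit set has a unique maximizer. This covers all but countably many tilts. Monotonicity extends (16) to the others, by approximating $\theta$ from above and $\theta'$ from below. For $\theta=1$, use the fact that the largest gap is always $\bar D$. So $\mathcal S_1$ is a compact convex set of support functions.

By Lemma 8, the map $W\mapsto\bar D\,U(P(W))/D(P(W))$ sends $\mathcal S_1$ into itself. It is continuous, because $B$ is continuous and the corners of $P(W)$ are unique maximizers in $B(W)$. Schauder's fixed point theorem gives $W_*\in\mathcal S_1$ and $\Lambda>0$ with $U(P(W_*))=\Lambda W_*$.

*Step 2: the family.* Put $X(t)=(\Lambda t/2)^2W_*$ on an interval $[0,t_0]$ on which Lemma 5 applies. Then $U(P(X(t)))=(2/t)X(t)$, and the integral of this over $[0,t]$ is $X(t)$. Solve

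$$m'(t)=m(t)+m(P(X(t))),\qquad m(0)=0,$$

and put $R(t)=m(t)+\partial B(X(t))$. The set $\int_0^tR$ is cornered, with minima $m(t)$ and with $U=X(t)$. By (F), $R$ is RP on $[0,t_0]$. Extend it to $[0,T]$ by Lemma 3.

Define $\rho$ by $\sqrt{\omega(t)}=\rho t/(1-\gamma)$ for $t\le t_0$. By (6), $V/V_g\to\rho$. Write $\rho=\mu\eta^2/2$. Theorem 3 gives $\mu\le1$.

*Step 3: a lower bound on $\mu$.* Fix a small $t>0$, and let $d(\theta)$ be the unique $\theta$-gap of $X(t)$. The $\theta$-gap of $B(X(t))$ is $2d(\theta)/t$. So (14) assigns to each $\theta\in(0,1]$ a tilt $\psi$ with

$$d(\psi)=\mu\eta\frac S{S_0}d(\theta),\qquad \psi\oplus r=\eta\theta,\qquad r=\frac{d(\psi)}{S^2}. \tag{17}$$

Here $\psi>0$, because $d(\theta)>0$ and $d(0)=0$. An efficient point of $X(t)$ lies on or above the chord joining its corners, so $D\le S^2\le S_0^2$.

Let $c_*=\inf_{\theta\in(0,1]}d(\theta)/\theta$, which lies in $(0,D]$. By (17),

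$$\eta\theta\le\psi+r\le\mu\eta\frac{d(\theta)}{S_0}\Big(\frac S{c_*}+\frac1S\Big)\le\mu\eta\,d(\theta)\Big(\frac1{c_*}+\frac1{S_0^2}\Big).$$

The last step holds because $S/c_*+1/S$ increases for $S^2\ge c_*$. Divide by $\eta\theta$, take the infimum over $\theta$, and use $S_0^2=4\omega\ge2D$. This gives

$$1\le\mu\Big(1+\frac{c_*}{2D}\Big). \tag{18}$$

Since $c_*\le D$, we conclude that $\mu\ge2/3$.

*Step 4: the limit $\gamma\downarrow0$.* Suppose that $\mu\le\bar\mu<1$ along a sequence $\gamma\to0$. By (18), $c_*\ge2D(1-\bar\mu)$.

Put $\theta_0=1$, and let $\theta_{n+1}$ be the tilt that (17) assigns to $\theta_n$. Then $d(\theta_n)\le\bar\mu^nD$, so

$$\theta_n\le\frac{\bar\mu^n}{2(1-\bar\mu)}.$$

At each step $r\le d(\theta_{n+1})/D\le\bar\mu$. Therefore

$$1-\theta_{n+1}=\frac{(1-\eta\theta_n)(1+r)}{1-\eta\theta_nr}\le\frac{2(1-\eta\theta_n)}{1-\bar\mu}.$$

Since $\eta\to1$, induction gives $\theta_n\to1$ for every fixed $n$. For large $n$ this contradicts the previous bound. Hence $\mu\to1$.

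*Step 5: all horizons.* Suppose that $\gamma\ge1/2$ and $(1-\gamma)^{-2}\in A$. Since $D\le2\omega$ and $\rho\le\eta^2/2\le\bar\rho$, Lemma 5 applies to $X(t)$ for all $t<t_1$, with $t_1$ as in the proof of Theorem 2. Here $t_1>1$, so we may take $t_0=1$.

Put $s=\min(t,1)$. Since $\omega$ is nondecreasing,

$$f(\omega(t))\ge L^*(2\rho s-\rho^2s^2)\ge\rho f(g(t)).$$

By (6), $V\ge\rho V_g\ge(\eta^2/3)V_g$. ∎

## 7 Examples

### 7.1 Prisoner's Dilemma

The game $\pi_i=2a_j-a_i^2$ on $[0,1]$, studied in [4], has $\gamma=\delta=0$. By Theorem 1, players who are free to forgive can still earn the optimal grim trigger payoff.

Now replace the cost by $(a_i-\gamma a_j)^2$, so that contributing is cheaper when the partner contributes. Let $\rho^*(\gamma)$ be the supremum of $\liminf_{t\to0}V/V_g$ over symmetric RP families. Theorems 1, 3 and 5 give

$$\rho^*(0)\ge1,\qquad \frac{\eta^2}3\le\rho^*(\gamma)\le\frac{\eta^2}2\quad(0<\gamma<1),\qquad \lim_{\gamma\downarrow0}\rho^*(\gamma)=\frac12.$$

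This jump concerns the final phase of play, since $t$ tends to zero before $\gamma$ does. We do not claim a jump at a fixed horizon.

### 7.2 Quantity and Price Competition

Consider Cournot profits $(p_0-c-b(q_1+q_2))q_i$, with quantities in $[0,(p_0-c)/b]$. Substitute $q_i=q^N(1-a_i/2)$, where $q^N$ is the Nash quantity. After subtracting the Nash profit and rescaling, we obtain (1) with $\gamma=-1/2$, $\delta=1/4$ and $A=[-4,2]$.

By Theorem 1, an RP family beats the grim trigger, and hence every cooperative LR equilibrium, at every positive horizon. Near the deadline its surplus is asymptotically at least $5/2$ times the grim trigger surplus.

Price competition with profits $p_i(1-p_i+p_j)$ and prices in $[1,2]$ reduces to (1) by the substitution $p_i=1+a_i/2$. Here $\gamma=1/2$ and $\delta=1/4$. Collusion is still possible by Theorem 4. By Theorem 2, however, every RP family keeps asymptotically at most the share $1-2\sqrt2/3<6\%$ of the grim trigger surplus near the deadline.

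## 8 Conclusions and Future Work

In the quadratic revision games studied here, cooperation does not require a commitment to retaliation that harms both players. Efficient punishments match the grim trigger when actions are independent and improve on it when they are substitutes. Under complementarity they are necessarily weaker near the deadline.

Several questions remain open. We have not found the exact value of $\rho^*(\gamma)$ for fixed $\gamma>0$, and we do not know whether Theorem 3 extends to asymmetric families. Our upper bounds use (R3), so they need not hold for weak renegotiation-proofness in the sense of [5]. Private mixing, non-quadratic payoffs and the action errors that motivate [4] also lie outside our analysis.
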